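\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\est}{\operatorname{est}}
\newcommand{\jvp}{\texttt{jvp}}
\newcommand{\vjp}{\texttt{vjp}}

\title{Gaussian Differential Privacy without Per-Sample Gradients\\ via Certified JL Projections}
\author{Claude}
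\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-SGD-JL of Bu et al.\ replaces per-sample gradients by a few black-box differentiation passes over the batch. The price is a weaker privacy curve, which is not Gaussian for any number of projections. We determine, up to logarithmic factors, how many passes are needed to recover the Gaussian curve. For batch size $B$, $d$ parameters and a constant noise multiplier, the answer is
$$\widetilde\Theta\big(\min\{B,\ d,\ \sqrt d+B^{2/3}\}\big).$$
Our algorithm agrees with DP-SGD-JL except on a very rare event, and has the entire privacy curve of exact clipping with an arbitrarily small constant-factor increase in noise. Our lower bound holds for every adaptive use of forward-mode and reverse-mode differentiation. We also find the full tradeoff between passes, noise and privacy, and show that under pure differential privacy backpropagation saves at most a logarithmic factor. Our bounds count expected passes and do not restrict other computation.
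\end{abstract}

\section{Introduction}

Neural networks are often trained on personal data, and they can reveal the examples they were trained on~\cite{carlini}. The standard protection is differential privacy~\cite{dmns}, and the standard way to achieve it is DP-SGD~\cite{abadi}. The privacy of one step of DP-SGD is described exactly by the following notion of Dong, Roth and Su~\cite{drs}. Here $\Phi$ is the standard Gaussian CDF, and two inputs are neighbors if they differ by replacing one example.

\begin{definition}[$\mu$-GDP]
A mechanism $M$ satisfies $\mu$-Gaussian differential privacy if, for all neighbors $G,G'$ and all sets $\cA$ of outputs,
$\Pr[M(G)\in\cA]\le\Phi\big(\Phi^{-1}(\Pr[M(G')\in\cA])+\mu\big)$.
\end{definition}

Let $G\in\R^{B\times d}$ be the matrix whose rows $g_1,\dots,g_B$ are the per-sample gradients of a batch. Ordinary SGD uses their sum $s(G)=G^T\one$. DP-SGD clips each row to norm $1$, sums the rows and adds $\cN(0,\sigma^2I_d)$. This step is $(2/\sigma)$-GDP.

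Clipping is costly because automatic differentiation does not hand us $G$. A forward-mode pass returns a Jacobian-vector product $Gv$ (\jvp), and a reverse-mode pass returns a vector-Jacobian product $G^Tu$ (\vjp). We call either one a \emph{pass}, and we call a mechanism \emph{black-box} if it accesses $G$ only through passes, which it may choose adaptively. SGD needs one pass, while reading $G$ takes $\min\{B,d\}$. Earlier work reduces this cost in three ways.

\begin{itemize}
\item \textbf{Microbatching:} Clipping the sums of blocks of $L$ examples takes $B/L$ passes, but needs $L$ times as much noise.

\item \textbf{Layer-specific formulas:} For many layer types, per-sample norms can be computed from activations and output gradients~\cite{goodfellow,ghost,bk}. These methods keep the privacy of DP-SGD but are not black-box.

\item \textbf{Randomized clipping:} DP-SGD-JL, due to Bu, Gopi, Kulkarni, Lee, Shen and Tantipongpipat~\cite{jl}, estimates all row norms from $r$ random \jvp s. Later work develops layerwise variants and sharper accountants~\cite{rc,zhang}. These analyses give mixtures of Gaussian privacy curves. Bu et al.\ note that the central limit theorem for composition does not apply to their curve, and suggest that the true privacy may be much closer to that of DP-SGD.
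\end{itemize}

The far tail of the curve cannot be repaired by a better analysis. Suppose one row has norm $L$ and the rest are zero. With probability $\Omega_r(L^{-r})$, DP-SGD-JL does not clip this row and its output has a component of at least $L/2$ along it. On the zero matrix such an output has probability $\Phi(-L/2\sigma)$. Letting $L\to\infty$ shows that DP-SGD-JL is not $\mu$-GDP for any $\mu$ and any $r$. We therefore ask whether any black-box mechanism can have the privacy of DP-SGD without reading $G$. Table~\ref{tab} summarizes the answer.

\begin{table}[htb]
\centering
\caption{One training step, for a constant noise multiplier $\sigma$ and any fixed $\eta>0$.}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Passes & Noise & $(2/\sigma)$-GDP & Black-box\\ \hline
DP-SGD & $\min\{B,d\}$ & $\sigma$ & yes & yes\\
Microbatching & $B/L$ & $L\sigma$ & yes & yes\\
Layer-specific formulas & -- & $\sigma$ & yes & no\\
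DP-SGD-JL & $r+1$ & $\sigma$ & no & yes\\
DP-SGD-CJL (this paper) & $\widetilde O(\sqrt d+B^{2/3})$ & $(1+\eta)\sigma$ & yes & yes\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions and Techniques}

Call $G$ \emph{bounded} if all its rows have norm at most $1$. A mechanism has \emph{noise level} $\sigma$ if, on every bounded $G$, it estimates each coordinate of $s(G)$ with mean squared error at most $\sigma^2$. Privacy is required for all inputs, bounded or not.

Our lower bound holds even for zero-concentrated DP. A mechanism is $\rho$-zCDP if its output laws on neighbors have R\'enyi divergence at most $\rho\alpha$ at every order $\alpha>1$~\cite{bs}. Every $\mu$-GDP mechanism is $(\mu^2/2)$-zCDP~\cite{drs}.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1]$. Let $B\ge3$, $d\ge1$, $0<\mu\le4$ and $(2+\eta)/\mu\le\sigma\le\sqrt B$. Define
$$Q=\min\left\{d,\ \ \frac{B}{\sigma\mu},\ \ \frac{\sqrt d}{\mu}+\Big(\frac{B}{\sigma^2\mu}\Big)^{2/3}\right\}.$$
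\begin{enumerate}
\item[(a)] Some black-box $\mu$-GDP mechanism with noise level $\sigma$ makes $O_\eta(Q\log^2B)$ passes in expectation on every input.
\item[(b)] If a black-box $(\mu^2/2)$-zCDP mechanism with noise level $\sigma$ makes at most $q_0\ge1$ passes in expectation on every bounded input, then $q_0=\Omega(Q/\log B)$.
\end{enumerate}
\end{theorem}

The first two terms of $Q$ come from reading $G$ and from microbatching. The third comes from our algorithm, DP-SGD-CJL (certified JL). The main consequences are the following.

\begin{itemize}
\item \textbf{Per-sample gradients can be avoided.} For constant $\sigma$ and $d=B$, about $B^{2/3}$ passes give the privacy curve of DP-SGD. The subsampling and composition theorems of~\cite{drs} then apply unchanged (Corollary~\ref{cor:train}).

\item \textbf{The threshold for a saving.} When $\sigma\mu=\Theta(1)$, far fewer than $B$ passes suffice exactly when $B\gg\min\{d,\sigma\sqrt d\}$, up to logarithms. Note that $\sigma\sqrt d$ is the norm of the noise and $B$ is the largest norm of the signal.

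\item \textbf{Backpropagation does not help under pure DP.} For $\varepsilon\le1$, an $\varepsilon$-DP mechanism needs $\widetilde\Omega(\min\{B,d\})$ passes even to reach Euclidean error $B/12$ (Corollary~\ref{cor:pure}).
\end{itemize}

To see where the exponent comes from, let $\sigma$ and $\mu$ be constants and ignore logarithms. We show that $j$ examples can shift the sum by $\sqrt{jB/q}$ and go unnoticed by $q$ passes with probability $e^{-q}$. GDP allows $j=\sqrt q$ examples to change such a probability only by a factor $e^{O(q)}$, and at this probability the noise accounts only for a shift of $\sqrt q$. Hence $\sqrt q\cdot B/q\lesssim q$, that is, $q\gtrsim B^{2/3}$.

For the algorithm, we use \jvp s and \vjp s together to certify that no larger shift is hidden. The certificate is sound for every choice of the random projections. From it we build a private distribution that covers the rare failures of JL clipping, and we mix in a tiny amount of this distribution.

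Several ingredients come from earlier work. The certificate uses low-rank approximation from sketches~\cite{hmt,tyuc}, and its role follows the reductions from privacy to robustness~\cite{hkmn,auz}. The covering distribution combines the extension of private densities~\cite{bcsz} with monotonization over deleted examples~\cite{lrss}. Mixing in a covering distribution to strengthen privacy appears in~\cite{purify}, and correcting a sampler by a rare expensive step appears in~\cite{perfect}. The lower bound combines packing~\cite{ht,bs} with likelihood ratios for adaptive matrix-vector queries~\cite{ser}. Query lower bounds for privacy are known in other models, such as private gradient oracles~\cite{mn} and evaluation of a statistic on subsets of the data~\cite{lrss,ss}.

\begin{remark}[Scope]
Theorem~\ref{thm:main} is about query complexity. We do not know how to do the remaining computation of DP-SGD-CJL in polynomial time. The number of passes is random and is not part of the released output. The $B^{2/3}$ term of the lower bound concerns coordinatewise error and the privacy of a step before subsampling. We leave open whether it persists for total Euclidean error, as the $\sqrt d$ term does.
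\end{remark}

\section{DP-SGD-CJL Algorithm}\label{sec:alg}

We first fix parameters and recall some facts about random projections. We then define the certificate and state the algorithm. Sections~\ref{sec:alg}--\ref{sec:priv} assume $\eta\in(0,1]$, $B\ge3$, $\mu\le4$ and $\sigma\ge(2+\eta)/\mu$, so that $\sigma>1/2$.

\subsection{Parameters and random projections}

We write $\|\cdot\|$ for Euclidean and operator norms, $\col(\cdot)$ for column space, and $\varphi_c$ for the density of $\cN(c,\sigma^2I_d)$. For $S\subseteq[B]$, $\one_S$ is its indicator vector and $\R^S$ is the space of vectors supported on $S$.

\begin{proposition}[\cite{ds}; {\cite[Section 10]{hmt}}]\label{prop:gauss}
Let $\Gamma$ be a $p\times r$ standard Gaussian matrix, $A$ a fixed matrix with $p$ columns, and $z\sim\cN(0,I_r)$. For $x>0$, each of the following fails with probability at most $e^{-x^2/2}$:
\begin{enumerate}
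\item[(i)] $\|A\Gamma\|\le\|A\|_F+\|A\|(\sqrt r+x)$;
\item[(ii)] the $p$-th singular value of $\Gamma$ is at least $\sqrt r-\sqrt p-x$, provided $p\le r$;
\item[(iii)] $\|z\|\le\sqrt r+x$.
\end{enumerate}
\end{proposition}

Set $\beta=\eta/20$, $b=1+\beta$ and $\nu=\mu/b^3$. Since $b^7\le1+\eta/2$, we have
\begin{equation}\label{eq:nu}
2b^4/\sigma\le\nu .
\end{equation}
For a sufficiently large constant $C=C(\eta)$, set
\begin{gather*}
t=\Big\lceil C\Big(\frac{\log^2B}{\mu^2}+\Big(\frac B{\sigma^2\mu}\Big)^{2/3}\Big)\Big\rceil,\qquad r=\lceil3000\,t/\beta^2\rceil,\qquad K=21\sqrt{B/t},\\
\lambda=\nu\sqrt{\beta t/8},\qquad \psi(j)=b^2\nu^2j^2/8+\lambda j .
\end{gather*}
We have $\mu\sqrt t\ge\sqrt C\log B$ and $\mu\sqrt t\ge C^{3/2}B/(t\sigma^2)$. So for large $C$,
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{4\log B}{\beta}+\frac{20K^2}{\beta\sigma^2}.
\end{equation}

Let $\Lambda(y)=\sup_{\|c\|\le4B}\varphi_c(y)$. With $\theta=\sigma^2/(\sigma^2+16B^2)$, Cauchy--Schwarz gives $(\|y\|-4B)_+^2\ge\theta\|y\|^2-\sigma^2$. Hence $\int\Lambda\le e^{1/2}\theta^{-d/2}=e^{O(d\log B)}$. Let $k$ be the least positive integer with $e^{\psi(k)}\ge\int\Lambda$, so that $k=O(\sqrt{d\log B}/\mu)$. Finally, set $m=\lceil128(r+k\log B)\rceil$.

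For a standard Gaussian $V\in\R^{d\times r}$, the JL estimate of $\|g\|$ is $\est(g;V)=\|V^Tg\|/\sqrt r$. As in~\cite{jl}, $r$ \jvp s give these estimates for all rows at once. Proposition~\ref{prop:gauss}(ii),(iii) with $p=1$ and $x=\beta\sqrt r/4$ gives
\begin{equation}\label{eq:jl}
\Pr\big[\,\|g\|/b\le\est(g;V)\le b\|g\|\,\big]\ge1-e^{-5t}.
\end{equation}

\subsection{Certificates}

Fix arbitrary matrices $V\in\R^{d\times r}$ and $U\in\R^{B\times m}$. The \emph{sketch} of $H\in\R^{B\times d}$ is the triple $(HV,\,U^TH,\,s(H))$.

\begin{definition}[Certificate]
$H$ is \emph{certified}, with \emph{witness} $W\in\R^{B\times d}$, if $\|s(H)\|\le2B$ and
\begin{enumerate}
\item[(C1)] $\col(W)\subseteq\col(HV)$, and every row of $W$ has norm at most $b^4$;
\item[(C2)] $\|U^T(H-W)\|\le K$;
\item[(C3)] $\|U^Tx\|\ge\|x\|/2$ whenever $x\in\col(HV)+\R^S$ and $|S|\le k$.
\end{enumerate}
\end{definition}

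These conditions depend on $H$ only through its sketch. A certified matrix can still have huge rows. What the certificate controls is the difference between two certified matrices.

\begin{lemma}\label{lem:sound}
Let $H,H'$ be certified with witnesses $W,W'$, and suppose they agree outside a set $S$ of at most $k$ rows. Then
$$\big\|(s(H)-W^T\one_S)-(s(H')-W'^T\one_S)\big\|\le4K\sqrt{|S|}.$$
\end{lemma}
\begin{proof}
Let $X=(H-W)-(H'-W')$. The columns of $H-H'$ lie in $\R^S$, and $\col(H'V)\subseteq\col(HV)+\R^S$. So (C1) gives $\col(X)\subseteq\col(HV)+\R^S$. By (C3) and (C2), $\|X\|\le2\|U^TX\|\le4K$. Since $s(H)-s(H')=(H-H')^T\one_S$, the vector in the statement equals $X^T\one_S$.
\end{proof}

For any $H$ and $|S|\le k$, define
$$\Sigma(H,S)=\{s(H')-W'^T\one_S:\ H'\text{ agrees with }H\text{ outside }S\text{ and is certified with witness }W'\}.$$
Call $S$ \emph{feasible} for $H$ if this set is nonempty. In that case, let $c(H,S)$ be the center of its smallest enclosing ball, which lies in its closed convex hull. We use four properties.
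\begin{itemize}
\item Supersets of size at most $k$ of a feasible set are feasible, and $\|c(H,S)\|\le4B$.
\item $\Sigma(H,S)$ depends only on the rows of $H$ outside $S$.
\item $\Sigma(H,S)$ is determined by the sketch of $H$, because the sketch is linear.
\item If $H$ is certified, then every $S$ with $|S|\le k$ is feasible, and Lemma~\ref{lem:sound} and (C1) give
\begin{equation}\label{eq:center}
\|s(H)-c(H,S)\|\le b^4|S|+4K\sqrt{|S|}.
\end{equation}
\end{itemize}
The map $c$ is semialgebraic in $(H,U,V)$, so everything below is measurable.

Define the \emph{envelope} $\cE_H$ by
\begin{align*}
F_H(S,y)&=\min_{S'\supseteq S,\ |S'|\le k}e^{\psi(|S'|)}\varphi_{c(H,S')}(y),\\
\cE_H(y)&=\max\Big\{e^{-\psi(k)}\Lambda(y),\ \max_{S\text{ feasible}}e^{-2\psi(|S|)}F_H(S,y)\Big\}.
\end{align*}
It is also determined by the sketch. Taking $S'=S$ gives
\begin{equation}\label{eq:term}
e^{-2\psi(|S|)}F_H(S,y)\le e^{-\psi(|S|)}\varphi_{c(H,S)}(y),
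\end{equation}
so $\int\cE_H\le1+\sum_{j\ge0}B^je^{-\lambda j}\le3$. Let $T_H$ be the probability measure that has density $\cE_H/6$ and places its remaining mass, which lies in $[1/2,1]$, at the origin.

\subsection{Algorithm}

The algorithm rescales the rows of $G$ as DP-SGD-JL does, obtaining a matrix $H$ with rows $h_i$. Its goal is to sample exactly from
$$P_H=(1-e^{-t})\,\cN\big(\bar s(H),\sigma^2I_d\big)+e^{-t}\,T_H,\qquad \bar s(H)=\sum_i\min\{1,b^4/\|h_i\|\}\,h_i .$$
We call $(V_1,V,U)$ in Algorithm~\ref{alg} the \emph{seed}. For a fixed seed, let $A_H$ be the sub-probability measure of the outputs returned in line~\ref{line:fast}. It is zero if $H$ is not certified. Otherwise its density is
$$(1-e^{-t})\cdot\Pr_{V_2}\big[\max_i\est(h_i;V_2)\le b^3\big]\cdot\varphi_{s(H)}(y)\cdot\mathbb{I}\big[\varphi_{s(H)}(y)\le e^t\cE_H(y)\big].$$

\begin{algorithm}[ht]
\caption{One step of DP-SGD with certified JL projections (DP-SGD-CJL)}\label{alg}
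\begin{algorithmic}[1]
\Statex \textbf{Input:} \jvp{} and \vjp{} access to $G$; parameters $\sigma,\mu,\eta$.
\State Sample standard Gaussian $V_1,V_2,V\in\R^{d\times r}$, and $U\in\R^{B\times m}$ with i.i.d.\ $\cN(0,1/m)$ entries.
\State Compute $GV_1$, $GV_2$ and $GV$. \Comment{$3r$ \jvp s}
\State Let $H$ have rows $h_i=\min\{1,b/\est(g_i;V_1)\}\,g_i$. \Comment{Only the weights are stored}
\State Compute $U^TH$ and $s(H)$. \Comment{$m+1$ \vjp s}
\State Sample $y\sim\cN(s(H),\sigma^2I_d)$, and toss a coin with heads probability $1-e^{-t}$.
\If{heads, $\max_i\est(h_i;V_2)\le b^3$, $H$ is certified, and $\varphi_{s(H)}(y)\le e^t\cE_H(y)$}
\State \Return $y$. \label{line:fast}
\Else
\State Read $G$ and \Return a fresh sample from $P_H-A_H$, normalized. \label{line:slow} \Comment{$\min\{B,d\}$ passes}
\EndIf
\end{algorithmic}
\end{algorithm}

The vector $y$ is the noisy sum of DP-SGD-JL with clipping norm $b$ and noise $\cN(0,\sigma^2I_d)$.

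\begin{lemma}\label{lem:law}
For every input and seed, $A_H\le P_H$. Hence line~\ref{line:slow} is well defined, and given the seed the output has law exactly $P_H$.
\end{lemma}
\begin{proof}
If all rows of $H$ have norm at most $b^4$, then $\bar s(H)=s(H)$, and $A_H$ is dominated by the first term of $P_H$. Otherwise, by~\eqref{eq:jl}, the test with $V_2$ succeeds with probability at most $e^{-5t}$. The density of $A_H$ is then at most $e^{-4t}\cE_H\le e^{-t}\cE_H/6$, so $A_H$ is dominated by the second term. Line~\ref{line:slow} is reached with probability equal to the mass of $P_H-A_H$, so the output law is $A_H+(P_H-A_H)$.
\end{proof}

\section{Number of Passes}

We show that line~\ref{line:slow} is rarely reached, whatever the input. There are two things to check: that the certificate usually exists, and that the envelope usually covers $y$.

\begin{lemma}\label{lem:complete}
If all rows of $H$ have norm at most $b^2$, then $H$ is certified with probability at least $1-e^{-3t}$ over $U$ and $V$.
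\end{lemma}
\begin{proof}
We have $\|s(H)\|\le2B$ and $\|H\|_F\le2\sqrt B$. Let $p=\min\{d,\lfloor\beta^2r/256\rfloor\}$, let $Y\in\R^{d\times p}$ hold the top $p$ right singular vectors of $H$, and put $H_2=H(I-YY^T)$. Either $H_2=0$ or $p+1\ge4t$. In both cases $\|H_2\|\le\sqrt{B/t}$.

Each of the following $B+3$ applications of Proposition~\ref{prop:gauss} fails with probability at most $e^{-5t}$. By (ii) with $x=\sqrt r/4$, the matrix $Y^TV$ has full row rank and $\|(Y^TV)^+\|\le4/\sqrt r$. Define
$$W=HV(Y^TV)^+Y^T=HYY^T+H_2V(Y^TV)^+Y^T .$$
The matrices $H_2V$ and $Y^TV$ are independent. Given the latter, each row of $H_2V(Y^TV)^+$ is a centered Gaussian with covariance at most $(64/r)I_p$. By (iii), each row has norm at most $(8/\sqrt r)(\sqrt p+\beta\sqrt r/16)\le\beta$. So the rows of $W$ have norm at most $b^2+\beta\le b^4$, which proves (C1).

By (i) with $x=\sqrt r$, we have $\|H_2V\|\le2\sqrt B+2\sqrt r\,\|H_2\|$. Therefore
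$$\|H-W\|\le9\|H_2\|+8\sqrt{B/r}\le10\sqrt{B/t}.$$
Also $\|H-W\|_F\le4\sqrt B$, and $U$ is independent of $W$. Applying (i) with $x=\sqrt m$ gives $\|U^T(H-W)\|\le4\sqrt{B/m}+20\sqrt{B/t}\le K$, which is (C2).

Condition (C3) involves at most $B^{2k}$ subspaces. Each is independent of $U$ and has dimension at most $r+k\le m/16$. By (ii) with $x=\sqrt m/4$, the condition fails with probability at most $B^{2k}e^{-m/32}\le e^{-5t}$. The total failure probability is at most $(B+4)e^{-5t}\le e^{-3t}$.
\end{proof}

\begin{lemma}\label{lem:cover}
If $H$ is certified and $y\sim\cN(s(H),\sigma^2I_d)$, then $\Pr[\varphi_{s(H)}(y)>e^t\cE_H(y)]\le e^{-\beta t}/2$.
\end{lemma}
\begin{proof}
Write $s=s(H)$. We have $\cE_H\ge F_H(\emptyset,\cdot)$ and $c(H,\emptyset)=s$. So the event implies that $\varphi_s(y)/\varphi_c(y)>e^{t+\psi(j)}$ for some $c=c(H,S)$ with $1\le j=|S|\le k$. A Gaussian integral gives
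$$\E\big[(\varphi_s(y)/\varphi_c(y))^\beta\big]=\exp\big(\beta b\,\|s-c\|^2/2\sigma^2\big).$$
We use \eqref{eq:center} with the inequality $(u+v)^2\le bu^2+(b/\beta)v^2$, and then \eqref{eq:nu} and \eqref{eq:lambda}:
$$\frac{b\|s-c\|^2}{2\sigma^2}\le\frac{b^2\nu^2j^2}{8}+\frac{8b^2K^2j}{\beta\sigma^2}\le\psi(j)-\frac{\lambda j}2 .$$
By Markov's inequality and a union bound, the probability is at most
\[\sum_{j\ge1}B^je^{-\beta t-\beta\lambda j/2}\le e^{-\beta t}\sum_{j\ge1}B^{-j}\le e^{-\beta t}/2.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:cost}
On every input $G$, with probability at least $1-e^{-\beta t}$, Algorithm~\ref{alg} returns $y$ in line~\ref{line:fast}, and $h_i=g_i$ for every $i$ with $\|g_i\|\le1$. Its expected number of passes is
$$O_\eta\Big(\Big(\frac1{\mu^2}+\frac{\sqrt d}\mu+\Big(\frac B{\sigma^2\mu}\Big)^{2/3}\Big)\log^2B\Big).$$
\end{theorem}
\begin{proof}
By~\eqref{eq:jl}, all $2B$ norm estimates are within a factor $b$ except with probability $2Be^{-5t}$. In that case rows of norm at most $1$ are unchanged, all $\|h_i\|\le b^2$, and the test with $V_2$ succeeds. Adding the coin and Lemmas~\ref{lem:complete} and~\ref{lem:cover}, the failure probability is at most $2Be^{-5t}+e^{-t}+e^{-3t}+e^{-\beta t}/2\le e^{-\beta t}$. The expected number of passes is at most $3r+m+1+Be^{-\beta t}=O_\eta(t+k\log B)$.
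\end{proof}

\section{Privacy Analysis}\label{sec:priv}

\subsection{GDP preliminaries}

For measures $P,P'$ with densities $p,p'$ and for $\alpha>1$, let $J_\alpha(P,P')=\int p^\alpha p'^{\,1-\alpha}$. This quantity is jointly convex. For probability measures, $\frac1{\alpha-1}\log J_\alpha$ is the R\'enyi divergence of order $\alpha$.

The next lemma derives GDP from two facts. Closeness to a Gaussian handles events of moderate probability, and a bound on $J_\alpha$ handles the tails.

\begin{lemma}\label{lem:gdp}
There is $c_\eta>0$ for which the following holds. Let $P_0,P_0'$ be Gaussians with covariance $\sigma^2I_d$ and means at distance at most $\nu\sigma$. Let $P,P'$ be within total variation distance $\gamma\le c_\eta\mu$ of $P_0,P_0'$ respectively. Suppose that for all $\alpha>1$,
$$\max\{J_\alpha(P,P'),J_\alpha(P',P)\}\le3\exp(\alpha^2\mu^2/2b^2).$$
Then $P(\cA)\le\Phi(\Phi^{-1}(P'(\cA))+\mu)$ for every $\cA$.
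\end{lemma}
\begin{proof}
The measures $P,P'$ have the same null sets. So a counterexample has $P'(\cA)=\Phi(x)$ and $P(\cA)=\Phi(x')$ with $x,x'$ finite and $x'>x+\mu$. Let $x_0=x_0(\eta)$ be a large constant.

Suppose $x\le-x_0$, and put $L=\log(3/\Phi(x))=x^2/2+O(\log|x|)$. H\"older's inequality gives $P(\cA)\le J_\alpha(P,P')^{1/\alpha}P'(\cA)^{1-1/\alpha}$. With $\alpha=b\sqrt{2L}/\mu>1$, this yields
$$\log\frac{P(\cA)}{P'(\cA)}\le\frac L\alpha+\frac{\alpha\mu^2}{2b^2}=\frac\mu b\sqrt{2L}\le\frac\mu b(|x|+1).$$
On the other hand, $(\log\Phi)'(u)\ge-u$, so the left side is at least $\mu(|x|-\mu/2)\ge\mu(|x|-2)$. For large $x_0$ this is a contradiction. The case $x'\ge x_0$ reduces to this one by complementing $\cA$ and exchanging $P$ with $P'$.

In the remaining case, $x,x'\in[-x_0,x_0]$. On $[\Phi(-x_0)/2,\,1-\Phi(-x_0)/2]$, the function $\Phi^{-1}$ is Lipschitz with a constant $C_\eta$. The Gaussians satisfy $\Phi^{-1}(P_0(\cA))-\Phi^{-1}(P_0'(\cA))\le\nu$. So for small $c_\eta$ we get $x'-x\le\nu+2C_\eta\gamma\le\mu$, again a contradiction.
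\end{proof}

\subsection{Proof of privacy for Algorithm~\ref{alg}}

\begin{lemma}\label{lem:tail}
For all $U,V$, all neighbors $H,H'$ and all $\alpha>1$,
$$J_\alpha(T_H,T_{H'})\le2e^t\exp(\alpha^2\mu^2/2b^2).$$
\end{lemma}
\begin{proof}
Partition $\R^d$ according to which term attains the maximum defining $\cE_H(y)$, breaking ties in favor of $e^{-\psi(k)}\Lambda$. Where that term is chosen we have $\cE_H\le\cE_{H'}$, so this region contributes at most $1$ to $J_\alpha(\cE_H,\cE_{H'})$. By~\eqref{eq:term}, a set of size $k$ is never chosen.

Suppose a set $S$ of size $j<k$ is chosen at $y$, and let $i$ be the row in which $H$ and $H'$ differ. Then $S\cup\{i\}$ is feasible for $H'$, and $c(H',S')=c(H,S')$ for all its supersets $S'$ of size at most $k$. A minimum over fewer sets can only be larger, so $F_{H'}(S\cup\{i\},y)\ge F_H(S,y)$. Hence
$$\cE_H(y)/\cE_{H'}(y)\le e^{2(\psi(j+1)-\psi(j))}.$$

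Put $a=b^2\nu^2/8\le2\le\lambda$, so that $\psi(j+1)-\psi(j)\le2aj+2\lambda$. By~\eqref{eq:term}, the region where $S$ is chosen has $\cE_H$-mass at most $e^{-\psi(j)}$. Since $-aj^2+4\alpha aj\le4a\alpha^2$,
$$J_\alpha(\cE_H,\cE_{H'})\le1+\sum_{j\ge0}B^je^{-\lambda j}\,e^{-aj^2+4\alpha aj+4\alpha\lambda}\le3e^{4a\alpha^2+4\alpha\lambda}.$$
The continuous parts of $T_H$ and $T_{H'}$ contribute one sixth of this. The atoms contribute at most $2^\alpha\le e^{4\alpha\lambda}$.

Finally, AM--GM gives $4\alpha\lambda\le t+\beta\nu^2\alpha^2/2$. Therefore
\[4a\alpha^2+4\alpha\lambda\le t+(b^2+\beta)\nu^2\alpha^2/2\le t+b^4\nu^2\alpha^2/2=t+\alpha^2\mu^2/2b^2.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg} is $\mu$-GDP.
\end{theorem}
\begin{proof}
Fix the seed. Each $h_i$ depends only on $g_i$, so neighbors $G,G'$ give neighbors $H,H'$. By Lemma~\ref{lem:law}, the output laws are $P_H$ and $P_{H'}$. By~\eqref{eq:nu}, their Gaussian parts have means at distance at most $2b^4\le\nu\sigma$. Joint convexity and Lemma~\ref{lem:tail} give
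$$J_\alpha(P_H,P_{H'})\le e^{\alpha(\alpha-1)\nu^2/2}+e^{-t}J_\alpha(T_H,T_{H'})\le3\exp(\alpha^2\mu^2/2b^2),$$
and likewise with $H$ and $H'$ exchanged. Since $t\ge C/\mu^2$, we have $e^{-t}\le c_\eta\mu$. So Lemma~\ref{lem:gdp} proves $\mu$-GDP for every fixed seed. Averaging over seeds preserves it, because $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave.
\end{proof}

Let $f_\mu$ be the tradeoff function of $\cN(0,1)$ against $\cN(\mu,1)$, and let $C_p$ and $\otimes$ be the subsampling and composition operators of~\cite{drs}. That paper shows that running an $f$-DP mechanism on a uniformly random $p$-fraction of the data is $C_p(f)$-DP, and that adaptive composition is governed by $\otimes$. This gives the following.

\begin{corollary}\label{cor:train}
Run SGD or Adam for $T$ steps, each time applying Algorithm~\ref{alg} with $\mu=(2+\eta)/\sigma\le4$ to a uniformly random batch of $B$ out of $N$ examples. The sequence of iterates is $C_{B/N}(f_\mu)^{\otimes T}$-DP.
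\end{corollary}

This is the guarantee proved in~\cite{drs} for DP-SGD, with $2$ replaced by $2+\eta$. In particular, their central limit theorem applies to it.

\section{Lower Bounds}

Call a black-box mechanism $M$ on $\R^{B\times D}$ \emph{$(q,R)$-accurate} if, on every bounded $G$, with probability at least $1/2$ it makes at most $q$ passes and returns a point within distance $R$ of $s(G)$. We assume $q,R\ge1$ throughout. We write $\Pi_\cU$ for the orthogonal projection onto a subspace $\cU$.

A \emph{$j$-test} is a random triple $(G,G',\cA)$ in which $G$ and $G'$ differ in at most $j$ rows and $\cA$ is a set of outputs. Put $p=\Pr[M(G)\in\cA]$ and $p'=\Pr[M(G')\in\cA]$. A $\rho$-zCDP mechanism is $j^2\rho$-zCDP for groups of $j$ examples~\cite{bs}. So if $M$ is $(\mu^2/2)$-zCDP, Cauchy--Schwarz gives
\begin{equation}\label{eq:group}
p^2\le e^{\mu^2j^2}p'.
\end{equation}
We will construct tests in which $p$ is far larger than $p'$.

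\subsection{Hiding a rank-one change}

\begin{proposition}\label{prop:ball}
Let $0<x\le1$, and let $w$ be uniform on the unit sphere of an $n$-dimensional subspace.
\begin{enumerate}
\item[(i)] For $z\sim\cN(0,I_u)$ and any $v\in\R^u$, $\Pr[\|z+v\|\le x]\ge e^{-\|v\|^2/2}\big(\frac x{3\sqrt u}\big)^u$.
\item[(ii)] If $\dim\cV\le q<n$, then $\Pr[\|\Pi_\cV w\|\le x]\ge\frac14\big(\frac x{3\sqrt q}\big)^q$.
\item[(iii)] The angle between $w$ and a fixed nonzero vector is at most $\pi/6$ with probability at most $e^{-3n/8}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The probability in (i) equals $e^{-\|v\|^2/2}\,\E[\cosh\langle v,z\rangle\,\mathbb I(\|z\|\le x)]$, and the ball of radius $x$ contains a cube of side $2x/\sqrt u$. For (ii), we may replace $\cV$ by its projection onto the given subspace. Write $w=z/\|z\|$ with $z$ standard Gaussian in that subspace. The events $\|\Pi_\cV z\|\le x$ and $\|z-\Pi_\cV z\|\ge1$ are independent, and the second has probability at least $1/4$. Part (iii) is the cap bound $\Pr[\langle w,v\rangle\ge\theta]\le e^{-n\theta^2/2}$ for unit vectors $v$~\cite[Lemma 2.2]{ball}.
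\end{proof}

The next lemma says that a change $aw^T$ goes unnoticed about as often as it is nearly orthogonal to the queries, even though the queries are adaptive. Set $\zeta=1/(8B\sqrt D)$ and $\xi=\zeta/(4\sqrt{BD})$. Let $\Gamma$ be a $B\times D$ standard Gaussian matrix independent of everything else.

\begin{lemma}\label{lem:hide}
Let $M$ be $(q,R)$-accurate, and let $G_0$ be a fixed matrix with rows of norm at most $1/2$. Let $(a,w)\in\R^B\times\R^D$ be random, and let $\cG$ be an event on the same probability space. Suppose that for all subspaces $\cU\subseteq\R^B$ and $\cV\subseteq\R^D$ of dimension at most $q$,
\begin{equation}\label{eq:hide}
\Pr\big[\cG\text{ and }\|\Pi_\cU a\|\,\|w\|+\|a\|\,\|\Pi_\cV w\|\le\xi\big]\ge p_0 .
\end{equation}
Then $\Pr\big[\cG\text{ and }\|M(G_0+aw^T+\zeta\Gamma)-s(G_0)\|\le2R\big]\ge p_0/10$.
\end{lemma}
\begin{proof}
Halt $M$ if it attempts pass $q+1$. Fix its coins and $(a,w)$. Each pass reveals the Frobenius inner products of the input with some matrices determined by earlier answers. Orthonormalize these matrices in order, obtaining $A_1,A_2,\dots$. Given the past, the number $\langle A_l,\text{input}-G_0\rangle/\zeta$ has law $\cN(0,1)$ on the input $G_0+\zeta\Gamma$. It has law $\cN(\langle A_l,aw^T\rangle/\zeta,1)$ on the changed input. So the likelihood ratio of the two transcripts, evaluated on a run with input $G_0+\zeta\Gamma$, is
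$$\exp\big(\langle X,\Gamma\rangle/\zeta-\|X\|_F^2/2\zeta^2\big),\qquad X=\Pi_\cU aw^T+(I-\Pi_\cU)aw^T\Pi_\cV .$$
Here $\cU$ and $\cV$ are the spans of the \vjp{} and \jvp{} queries, and $X$ is the projection of $aw^T$ onto the span of the $A_l$.

With probability at least $15/16$, $\|\Gamma\|_F\le4\sqrt{BD}$. Then $G_0+\zeta\Gamma$ is bounded and $\|s(\zeta\Gamma)\|\le1/2$. So with probability at least $15/32$, this bound on $\Gamma$ holds and the run on $G_0+\zeta\Gamma$ returns a point within $2R$ of $s(G_0)$.

That run is independent of $(a,w,\cG)$. Given the run, the event in~\eqref{eq:hide} therefore has probability at least $p_0$. On this event $\|X\|_F\le\xi$, and the likelihood ratio is at least $e^{-3/2}$. Since $\frac{15}{32}e^{-3/2}>\frac1{10}$, the lemma follows.
\end{proof}

\subsection{Two hard distributions}

In the first distribution, $q$ examples cancel the contribution of the whole batch in one direction.

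\begin{lemma}\label{lem:dense}
Let $M$ be $(q,R)$-accurate, where $q\le\min\{B,D-2\}$ and $R\le B/12$. There is a $q$-test with $\log(1/p)=O(q\log(BD))$ and $p'\le e^{-3(D-1)/8}$.
\end{lemma}
\begin{proof}
Let $(w_0,w)$ be a uniformly random orthonormal pair in $\R^D$. Let $x\in\R^B$ be supported on a uniformly random set of $q$ rows, with independent entries uniform in $[-B,B]$. Define $G_0=\frac12\one w_0^T$, $a=\frac12\one+x$, and
$$G'=\tfrac12\one(w_0+w)^T+\zeta\Gamma,\qquad G=G'+xw^T=G_0+aw^T+\zeta\Gamma .$$
Let $\cA$ be the ball of radius $2R$ around $s(G_0)$.

To bound $p$, fix $w_0$, $\cU$ and $\cV$. Among the vectors $\Pi_\cU e_i$, choose a basis of $\cU$ of maximum volume. By Cramer's rule, every $\Pi_\cU e_i$ has coefficients in $[-1,1]$ in this basis. So there is a $q$-sparse $x^*$ with $\|x^*\|_\infty\le B/2$ and $\Pi_\cU(\frac12\one+x^*)=0$. With probability at least $B^{-q}\big(\xi/(2B\sqrt q)\big)^q$ we have $\|x-x^*\|\le\xi/2$, and hence $\|\Pi_\cU a\|\le\xi/2$.

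We always have $\|a\|\le2B^2$. By Proposition~\ref{prop:ball}(ii), the independent event $\|\Pi_\cV w\|\le\xi/(4B^2)$ has probability at least $(BD)^{-O(q)}$. Lemma~\ref{lem:hide}, with $\cG$ the sure event, now bounds $p$.

To bound $p'$, condition on $w_0+w$, $\Gamma$ and $y=M(G')$. The vector $v=(w_0-w)/\sqrt2$ is still uniform on the unit sphere of $(w_0+w)^\perp$, and
$$s(G_0)=\tfrac B4(w_0+w)+\tfrac{\sqrt2B}4\,v .$$
Since $2R\le\frac12\cdot\frac{\sqrt2B}4$, the event $y\in\cA$ forces $v$ to be within angle $\pi/6$ of $y-\frac B4(w_0+w)$. Apply Proposition~\ref{prop:ball}(iii).
\end{proof}

In the second distribution, a smaller number of examples hide in the random fluctuations of the others.

\begin{lemma}\label{lem:sparse}
Let $M$ be $(q,R)$-accurate, where $D=2n$, $n\ge q+2\log(2B)$ and $R\le B$. For every integer $j$ with $1\le j\le q\le B$, there is a $j$-test with
$$\log(1/p)=O\Big(q\log(BD)+\frac{nqR^2}{jB}\Big)\quad\text{and}\quad p'\le2e^{-3n/8}.$$
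\end{lemma}
\begin{proof}
Let $(w_1,\dots,w_n,w)$ be a uniformly random orthonormal system in $\R^{2n}$. Let $z_1,\dots,z_n,z$ be independent samples from $\cN(0,\tau^2I_B)$, where $\tau=1/(4\sqrt n)$. Let $S$ be a uniformly random set of $j$ rows. Define
$$G_0=\sum_{l\le n}z_lw_l^T,\qquad G_1=G_0+zw^T,\qquad a=z+\frac{5R}j\one_S,$$
and put $G'=G_1+\zeta\Gamma$ and $G=G_0+aw^T+\zeta\Gamma$. These differ only on $S$. Let $\cG$ be the event $|\langle\one,z\rangle|\ge4R$. Let $\cA$ be the ball of radius $2R$ around $s(G_0)$ if $\cG$ holds, and let it be empty otherwise.

We first bound $p'$. The joint law is unchanged if $(z_1,\dots,z_n,z)$ and $(w_1,\dots,w_n,w)$ are rotated by the same orthogonal matrix of order $n+1$. Such a rotation fixes $G_1$ and the span of $w_1,\dots,w_n,w$. So given $G_1$, this span and $y=M(G')$, the vector $w$ is uniform on the unit sphere of the span. Now $s(G_0)=s(G_1)-\langle\one,z\rangle w$. Hence $y\in\cA$ forces $w$ or $-w$ to be within angle $\pi/6$ of $y-s(G_1)$. Proposition~\ref{prop:ball}(iii) gives $p'\le2e^{-3n/8}$.

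We turn to $p$. By Proposition~\ref{prop:gauss}(iii), all rows of $G_0$ have norm at most $1/2$ with probability at least $1-Be^{-n/2}\ge1/2$. Fix such $z_1,\dots,z_n$, and fix $w_1,\dots,w_n$. Then $z$, $S$ and $w$ are independent, and $w$ is uniform on the unit sphere of an $n$-dimensional subspace.

To verify~\eqref{eq:hide}, we may enlarge $\cU$ so that it contains $\one$ and has dimension at most $2q$. From $\E[\one_S\one_S^T]\preceq(j/B)^2\one\one^T+(j/B)I$ we get $\E\|\Pi_\cU\one_S\|^2\le3jq/B$. So $\|\Pi_\cU\one_S\|^2\le6jq/B$ with probability at least $1/2$. For such $S$, Proposition~\ref{prop:ball}(i) gives
$$\Pr_z\big[\|\Pi_\cU a\|\le\xi/2\big]\ge\exp\Big(-\frac{25R^2}{2\tau^2j^2}\cdot\frac{6jq}B\Big)(BD)^{-O(q)}=\exp\Big(-\frac{1200\,nqR^2}{jB}\Big)(BD)^{-O(q)}.$$
On this event $|\langle\one,z\rangle+5R|=|\langle\one,a\rangle|\le1$, so $\cG$ holds.

The component $z-\Pi_\cU z$ is independent of this event, and has norm at most $2\tau\sqrt B$ with probability at least $3/4$. In that case $\|a\|\le7B$. Finally, by Proposition~\ref{prop:ball}(ii), $\|\Pi_\cV w\|\le\xi/(14B)$ with probability at least $(BD)^{-O(q)}$. Multiplying these probabilities and applying Lemma~\ref{lem:hide} bounds $p$.
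\end{proof}

\subsection{Effect of batch size and dimension on the number of passes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Z=(B/(\sigma^2\mu))^{2/3}$.

(a) With $d$ \jvp s we can read $G$ and run DP-SGD. Alternatively, we can split the batch into blocks of at most $L=\lfloor\sigma\mu/2\rfloor\ge1$ examples, clip each block sum to norm $L$, and add $\cN(0,\sigma^2I_d)$. This is $\mu$-GDP and takes $O(B/(\sigma\mu))$ passes.

So we may assume that $Q=\sqrt d/\mu+Z\le d$, which implies $1/\mu^2\le\sqrt d/\mu$. Run Algorithm~\ref{alg} with $\eta/2$ in place of $\eta$ and with $\sigma'=\sigma(2+\eta/2)/(2+\eta)$ in place of $\sigma$. Then truncate each output coordinate to $[-B,B]$. Theorems~\ref{thm:priv} and~\ref{thm:cost} give the privacy and the number of passes. On a bounded input, Theorem~\ref{thm:cost} bounds the mean squared error of each coordinate by $\sigma'^2+4B^2e^{-\beta t}$. This is at most $\sigma^2$ when $C$ is large.

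(b) Let $q=\lceil4q_0\rceil$. For $D\le d$, restrict the mechanism to inputs supported on the first $D$ columns, and keep only those coordinates of the output. By Markov's inequality, the result is $(q,R)$-accurate with $R=2\sigma\sqrt D\ge1$. Whenever $R\le B$ we have $D\le B^2$, so $\log(BD)=O(\log B)$.

First take $D=\min\{d,\lfloor B^2/(576\sigma^2)\rfloor\}$, so that $R\le B/12$. Either $q>\min\{B,D-2\}$, or Lemma~\ref{lem:dense} and~\eqref{eq:group} give $D=O(q\log B+\mu^2q^2)$. Since $B^2/\sigma^2\ge B\ge B/(\sigma\mu)$, both cases yield
\begin{equation}\label{eq:first}
q\log B=\Omega\big(\min\{d,\ B/(\sigma\mu),\ \sqrt d/\mu\}\big).
\end{equation}

It remains to prove the same bound with $Z$ in place of $\sqrt d/\mu$. Take $D=2n$, where $n=\lceil C_1q\log B\rceil$ and $C_1$ is a large absolute constant. If $D>d$, $R>B$ or $q>B$, then $q\log B=\Omega(\min\{d,B\})$ and we are done.

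Otherwise, apply Lemma~\ref{lem:sparse} with $j=\max\{1,\lfloor\min\{q,\sqrt q/\mu\}\rfloor\}$. Here $\mu^2j^2\le16q$, so~\eqref{eq:group} gives
$$n=O\Big(q\log B+\frac{nqR^2}{jB}\Big),$$
with a constant independent of $C_1$. For large $C_1$ this forces $qR^2=\Omega(jB)$, that is,
$$\sigma^2q^2\log B=\Omega\big(B\min\{q,\sqrt q/\mu\}\big).$$
Hence $q\log B=\Omega(\min\{B/\sigma^2,Z\})$, and we are done if $Z\le B/\sigma^2$. If $Z>B/\sigma^2$, then $B/\sigma^2<1/\mu^2$, and so $Z<1/\mu^2$. Then $\min\{d,Z\}\le\sqrt d/\mu$, and~\eqref{eq:first} already gives the claim.
\end{proof}

Lemma~\ref{lem:dense} needs very little accuracy, so it also constrains mechanisms that are far noisier than DP-SGD.

\begin{corollary}\label{cor:pure}
Let $B\ge12$, and let $M$ be $(q,B/12)$-accurate on $\R^{B\times d}$.
\begin{enumerate}
\item[(a)] If $M$ is $(\mu^2/2)$-zCDP, then $q=\Omega(\min\{B,\ d/\log(Bd),\ \sqrt d/\mu\})$.
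\item[(b)] If $M$ is $\varepsilon$-DP, then $q=\Omega(\min\{B,\ d/(\varepsilon+\log(Bd))\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $q\le\min\{B,d-2\}$. Apply Lemma~\ref{lem:dense} with $D=d$. For (a), use~\eqref{eq:group}. For (b), use the group privacy bound $p\le e^{\varepsilon q}p'$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B.~McMahan, I.~Mironov, K.~Talwar, L.~Zhang. Deep learning with differential privacy. CCS, 2016.
\bibitem{auz} H.~Asi, J.~Ullman, L.~Zakynthinou. From robustness to privacy and back. ICML, 2023.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bcsz} C.~Borgs, J.~Chayes, A.~Smith, I.~Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
\bibitem{jl} Z.~Bu, S.~Gopi, J.~Kulkarni, Y.~T.~Lee, J.~H.~Shen, U.~Tantipongpipat. Fast and memory efficient differentially private-SGD via JL projections. NeurIPS, 2021. arXiv:2102.03013.
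\bibitem{bk} Z.~Bu, Y.-X.~Wang, S.~Zha, G.~Karypis. Differentially private optimization on large model at small cost. ICML, 2023.
\bibitem{bs} M.~Bun, T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{carlini} N.~Carlini, C.~Liu, \'U.~Erlingsson, J.~Kos, D.~Song. The secret sharer. USENIX Security, 2019.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{drs} J.~Dong, A.~Roth, W.~Su. Gaussian differential privacy. \emph{J.~R.~Stat.~Soc.~B} 84(1), 2022.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{perfect} A.~G\"obel, J.~Liu, P.~Manurangsi, M.~Pappik. Perfect sampling from rapid mixing. arXiv preprint, 2024.
\bibitem{goodfellow} I.~Goodfellow. Efficient per-example gradient computations. arXiv preprint, 2015.
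\bibitem{hmt} N.~Halko, P.-G.~Martinsson, J.~Tropp. Finding structure with randomness. \emph{SIAM Review} 53(2), 2011.
\bibitem{ht} M.~Hardt, K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{hkmn} S.~Hopkins, G.~Kamath, M.~Majid, S.~Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
\bibitem{ghost} X.~Li, F.~Tram\`er, P.~Liang, T.~Hashimoto. Large language models can be strong differentially private learners. ICLR, 2022.
\bibitem{purify} Y.~Lin, E.~Wang, Y.-A.~Ma, Y.-X.~Wang. Purifying approximate differential privacy with randomized post-processing. arXiv preprint, 2025.
\bibitem{lrss} E.~Linder, S.~Raskhodnikova, A.~Smith, T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
\bibitem{mn} M.~Menart, A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
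\bibitem{ser} M.~Simchowitz, A.~El~Alaoui, B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{ss} G.~F.~Steinke, T.~Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.
\bibitem{tyuc} J.~Tropp, A.~Yurtsever, M.~Udell, V.~Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM J.~Matrix Anal.~Appl.} 38(4), 2017.
\bibitem{rc} E.~Ullah, S.~A.~Aketi, D.~Gupta, H.~Zhang, M.~Razaviyayn. Efficient DP-SGD for LLMs with randomized clipping. ICML, 2026. arXiv:2605.24879.
\bibitem{zhang} R.~Zhang. When is rank one worst for randomized gradient clipping? arXiv:2612.24559, 2026.
\end{thebibliography}

\end{document}
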